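# Deterministic Frequency Codes for Near-Optimal Block-Sparse Recovery by Deep Unfolding Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how many extended targets a frequency agile radar can be guaranteed to recover when its frequency code is deterministic and the scene is arbitrary. With $N$ pulses and $P$ carriers, no method handles more than $N/(2P)$ targets, while the coherence analysis of the unfolded network Ada-BlockLISTA certifies only $O(\sqrt{N/P})$. We close this gap up to a factor $N^{\epsilon}$. For every $\epsilon>0$, all large $N$ and every $P$, we construct in polynomial time a code for which the network converges linearly and stably on every scene of at most $N^{1-\epsilon}/P$ targets. The code partitions the rows of the discrete Fourier matrix into $P$ sets, each of which permits near-optimal $\ell_1$ recovery. It also gives an explicit Kashin splitting of the trigonometric system with distortion $N^{\epsilon}$.

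**Keywords:** compressed sensing, block-sparse, deep unfolding, frequency agile radar, explicit construction, square-root bottleneck

## 1. Introduction

Compressed sensing recovers a sparse signal from a few random Fourier samples [2, 3]. Frequency agile radar is a natural application [4, 5]. Each of $N$ pulses is sent on one of $P$ carriers, and the sequence of carriers, called the frequency code, determines the dictionary. An extended target occupies one block of $P$ range cells at a common velocity.

Unfolded networks solve such problems with one thresholding iteration per layer [6, 7, 8]. Fu, Monardo, Huang and Liu [1] proved linear convergence of the block version, Ada-BlockLISTA, under a block-coherence condition modeled on [9]. Their guarantee applies to a specific dictionary and to all scenes at once. However, no code and no weights can satisfy it for more than $O(\sqrt{N/P})$ targets.

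Random codes do much better. They handle on the order of $N/(P\log NP)$ random targets [5], and applying [3] to each carrier covers all scenes at the cost of more logarithms. No efficient test is known for whether a particular draw has this property.

Deterministic results are weaker. Explicit restricted isometries with $m$ rows reach sparsity slightly above $\sqrt m$ in [10] and $m^{2/3-o(1)}$ in [11]; see [12] for the block setting. Deterministic Fourier sampling schemes such as [13] use a number of samples quadratic in the sparsity. The closest result is due to Cheraghchi and Indyk [14], who obtain a nearly linear number for the Walsh–Hadamard transform by sampling on subgroups.

The radar problem has two further difficulties. Its Fourier transform is cyclic, and *every* carrier needs a good sampling set, although these sets are disjoint. Subgroup sampling then fails once the sparsity exceeds $\sqrt N$: a large coset assigned to one carrier supports a sparse signal that the other carriers never see.

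In this paper, we construct a deterministic code that overcomes both difficulties. To our knowledge, even one explicit near-optimal set of rows for $\ell_1$ recovery was not known for the cyclic transform.

We borrow the challenge–response mechanism of Barak et al. [15], the spread-boosting argument of Guruswami, Lee and Razborov [17], the output-lengthening idea of Gabizon and Shaltiel [18], and the collision count of Berinde et al. [19]. The main new step is an analysis of challenge–response for Fourier-sparse functions. Their components can cancel one another, which cannot happen for the probability distributions treated in [15].

Section 2 gives the model and reviews earlier results. Section 3 constructs the code, Section 4 states its guarantees, and Section 5 applies them to Fourier sampling. The main proofs are in the Appendix.

*Notation:* We write $\mathrm e(\theta)=\exp(2\pi\mathrm i\theta)$, $\|\cdot\|$ for the Euclidean or spectral norm, and $1[\cdot]$ for an indicator function. The sum of the Euclidean norms of the blocks of $\boldsymbol h$ is $\|\boldsymbol h\|_{2,1}$. On $G=\mathbb F_p^D$, we put $\hat u(a)=|G|^{-1/2}\sum_x u(x)\mathrm e(-a\cdot x/p)$ and call the support of $\hat u$ the *spectrum* of $u$. Constants in $O(\cdot)$ depend only on $\epsilon$, or on the parameter $\alpha$ below.

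## 2. System Model and Earlier Results

### 2.1 System Model

We use the narrowband, on-grid model of [5], in which the dictionary is a row-sampled 2D Fourier matrix. For a code $C_0,\dots,C_{N-1}\in\{0,\dots,P-1\}$,

$$
\boldsymbol y=\Phi\boldsymbol x^*+\boldsymbol\xi,\qquad \Phi=[\Phi_0,\dots,\Phi_{N-1}],\qquad [\Phi_q]_{n,i}=N^{-1/2}\,\mathrm e\!\left(\frac{C_ni}{P}+\frac{nq}{N}\right). \tag{1}
$$

Here $q$ indexes velocity and $0\le i<P$ indexes range.

The carriers decouple after a unitary transform inside each block. For $\boldsymbol h\in\mathbb C^{NP}$, put

$$
\tilde h_{c,q}=P^{-1/2}\sum_i h_{i,q}\,\mathrm e(ci/P),\qquad u_c(n)=N^{-1/2}\sum_q\tilde h_{c,q}\,\mathrm e(nq/N).
$$

Then

$$
\|\Phi\boldsymbol h\|^2=P\sum_c\sum_{n:\,C_n=c}|u_c(n)|^2, \tag{2}
$$

and in particular $\|\Phi\|^2=P$.

### 2.2 Brief Review of Ada-BlockLISTA

Starting from $\boldsymbol x^{(0)}=0$, a layer of the network computes

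$$
\boldsymbol z_q=\boldsymbol x_q^{(t)}+\gamma^{(t)}\Phi_q^HW_q^H(\boldsymbol y-\Phi\boldsymbol x^{(t)}),\qquad 
\boldsymbol x_q^{(t+1)}=\boldsymbol z_q\big(1-\theta^{(t)}/\|\boldsymbol z_q\|\big)_+ . \tag{3}
$$

The analysis in [1] uses the matrix with blocks $\gamma^{(t)}\Phi_q^HW_q^H\Phi_{q'}$, normalized to have unit diagonal. Let $\tilde\nu_I$ bound the off-diagonal entries of its diagonal blocks, and let $P\tilde\mu_B$ bound the norms of its other blocks. The condition of [1] for $s$ targets is

$$
(P-1)\tilde\nu_I+(2s-1)P\tilde\mu_B<1. \tag{4}
$$

**Proposition 1.** *Let $P\ge3$. For any code and weights, (4) implies $(2s-1)^2\le N/(P-2)$. For any code, unique recovery of all $s$-block-sparse signals requires $2s\le N/P$.*

*Proof.* The matrix above has trace $NP$ and rank at most $N$. Under (4), its squared Frobenius norm is at most $2NP+N^2P/(2s-1)^2$. The first claim follows from $|\mathrm{tr}|^2\le\mathrm{rank}\cdot\|\cdot\|_F^2$.

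Some carrier is used at most $N/P$ times. By (2), the kernel of $\Phi$ then contains a nonzero vector with at most $\lfloor N/P\rfloor+1$ nonzero blocks, which gives the second claim. ∎

### 2.3 Two Pseudorandom Objects

Identify $\mathbb F_p^D$ with the polynomials in $Y$ of degree less than $D$. For $j\in\mathbb F_p$, let $H_j^{(b)}$ be the $b$-dimensional subspace of multiples of $(Y-j)^{D-b}$.

**Theorem A** (Kalev and Ta-Shma [20]). *Let $p\ge D$ be prime, $0\le b\le D-15$ and $U\subseteq\mathbb F_p^D$. The number of cosets of $H_j^{(b)}$ that meet $U$, summed over $j$, is at least*

$$
|U|\Big(p-\tfrac{D(D-b+1)}{2}(p|U|)^{1/(D-b+1)}\Big).
$$

Thus, if $|U|\le p^{D-b-1}$, the average number of cosets is at least $(1-\delta_p)|U|$, where $\delta_p=D^2p^{-1/(D+1)}$.

**Theorem B** (somewhere condensers [15, 16]). *For each $\beta\in(0,1)$ there are constants $M$, $c_0>0$ and polynomial-time maps $z_1,\dots,z_M:\{0,1\}^\nu\to\{0,1\}^\ell$, with $c_0\nu\le\ell\le\nu$, having the following property. For any input distribution of min-entropy at least $\beta\nu$, the output is within total variation $o(1)$ of a mixture of distributions, in each of which some $z_i$ has min-entropy at least $(1-\beta/2)\ell$.*

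Consequently, if $\nu$ is large and $|Z_i|\le2^{(1-\beta)\ell}$ for all $i$, fewer than $2^{\beta\nu}$ inputs satisfy $z_i\in Z_i$ for all $i$. Otherwise the uniform distribution on those inputs would contradict the theorem.

## 3. Proposed Frequency Code

We first color a finite vector space so that every Fourier-sparse function has appreciable energy on every color. We then turn the coloring into a code.

### 3.1 The Base Coloring

Fix $\alpha\in(0,1)$ with $1/\alpha$ an integer. Choose the following constants in order.

- Take $M,c_0$ from Theorem B with $\beta=\alpha^2/64$.
- Put $m=16/\alpha$ and $d_i=(128/\alpha)^im$ for $0\le i\le M$.
- Let $L$ be a multiple of $m$ with $L\ge128d_M/(\alpha c_0)$, and put $R=LM$.
- Put $A=16LR/\alpha+3$ and $\kappa_k=4(16A)^{R-k}$ for $0\le k\le R$.
- Put $b=\kappa_0$ and $D=4LRb/\alpha$.

For a large prime $p$, let

$$
G=\mathbb F_p^D,\qquad H_j=H_j^{(b)},\qquad K_k=p^{\kappa_k},\qquad X=p^{D/L},\qquad \lambda=X^{-\alpha/4}=p^{-Rb}.
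$$

Split $x\in G$ into $L$ *windows* $x_1,\dots,x_L$, each identified with an element of $\mathbb F_X$. Group consecutive windows into *frames* of $m$ windows. Let $l^*$ be the last window in the frame of $l$.

**Seeds.** Fix $l$, and write $x'=(x_{l+1},\dots,x_{l^*})$ and $x''=x_{>l^*}$. Encode $x''$ in $\nu=\lceil\log_2|G|\rceil$ bits. For $1\le i\le M$, let $\Omega_i$ be the field with $X^{d_i}$ elements, and put $n_i=\lceil\ell/\log_2|\Omega_i|\rceil$.

Encode $z_i(x'')$ injectively as a polynomial over $\Omega_i$ of degree less than $n_i$, and encode $x'$ injectively as a point of $\Omega_i$. The seed $\omega_i(x_{>l})\in\Omega_i$ is the value of that polynomial at that point.

**Candidates.** Number the pairs $(l,i)$ as $k=1,\dots,R$, with $l$ decreasing from $L$ to $1$ and, for each $l$, $i$ increasing. Read $\omega_i$ as a polynomial over $\mathbb F_X$ of degree less than $d_i$. Evaluate it at $x_l$ and keep the first $1+\kappa_k$ coordinates. This gives

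$$
g_k(x)=(g_k'(x),g_k''(x))\in\mathbb F_p\times\mathbb F_p^{\kappa_k}.
$$

We call $g_k'$ the *proposal* and $g_k''$ the *challenge*. Both depend only on $x_{\ge l}$.

**Responses.** Take the inner products of $x$ with a fixed basis of $H_j$, and read them as two elements of $\mathbb F_{p^{b/2}}$. Let $r_{k,j}(x)$ be the first $\kappa_k$ coordinates of their product. Every function of $r_{k,j}$ has spectrum in $H_j$.

**Coloring.** Candidate $k$ is *answered* at $x$ if $g_k''(x)=r_{k,j}(x)$ for some $j\in\mathbb F_p$. The color $\chi(x)\in\{0,\dots,p-1\}$ is the proposal of the first unanswered candidate, or $0$ if all are answered.

### 3.2 From the Coloring to the Code

**Algorithm 1** (input: $\epsilon\in(0,1)$, $N$, and $P\le N^{1-\epsilon}$).

1. Set $\alpha=1/\lceil8/\epsilon\rceil$ and take the least prime $p\ge N^{1/D}$, so that $N\le|G|\le2^DN$.
2. Let $x(n)\in G$ be the vector of base-$p$ digits of $n$.
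3. If $P\le p$, output $C_n=\chi(x(n))\bmod P$.
4. Otherwise, choose $b'$ with $P\le p^{b'}<pP$. Let $\rho_j(x)$ be the integer whose base-$p$ digits are the inner products of $x$ with a fixed basis of $H_j^{(b')}$. Output $C_n=\rho_{\chi(x(n))}(x(n))\bmod P$.

All fields have at most $|G|$ elements, so for fixed $\epsilon$ the algorithm runs in time polynomial in $N$.

## 4. Convergence Analysis

We first state the property of the coloring on which the other results rest.

**Theorem 1.** *For all sufficiently large $p$, every $u:G\to\mathbb C$ whose spectrum has at most $|G|^{1-\alpha}$ points satisfies*

$$
\|u\,1[\chi=c]\|\ge|G|^{-\alpha}\|u\|\qquad\text{for every color }c.
$$

**Assumption 1.** $N\ge N_0(\epsilon)$, the code comes from Algorithm 1, and $s$ is an integer with $1\le s\le N^{1-\epsilon}/P$. We write $\tau=N^{\epsilon/4}\sqrt s$.

**Theorem 2 (Robust null space property).** *Under Assumption 1, for every $\boldsymbol h$ and every set $\mathcal S$ of at most $s$ blocks,*

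$$
\|\boldsymbol h_{\mathcal S}\|_{2,1}\le\tfrac14\|\boldsymbol h\|_{2,1}+\tau\|\Phi\boldsymbol h\|. \tag{5}
$$

*If $P\le N^{1/D}$, then also*

$$
\sqrt s\,\|\boldsymbol h\|\le\tfrac14\|\boldsymbol h\|_{2,1}+\tau\|\Phi\boldsymbol h\|. \tag{6}
$$

In particular, $\ell_{2,1}$ minimization recovers every noiseless $s$-block-sparse scene exactly.

**Theorem 3 (Convergence of Ada-BlockLISTA).** *Under Assumption 1, let $B=2N^{\epsilon/4}$ if $P\le N^{1/D}$, and $B=8\tau$ otherwise. For $\zeta>0$ and $\sigma\ge0$, put*

$$
T=\lceil16PB^2\rceil,\qquad \mathcal E_k=\max\{2^{-k}\sqrt s\,\zeta,\ 8B\sigma\}.
$$

*Run (3) with $W_q=I$, $\gamma^{(t)}=1/P$, and $\theta^{(t)}=\mathcal E_k/(32PB\tau)$ for $kT\le t<(k+1)T$. If $\boldsymbol x^*$ has at most $s$ nonzero blocks, each of norm at most $\zeta$, and $\|\boldsymbol\xi\|\le\sigma$, then*

$$
\|\boldsymbol x^{(kT)}-\boldsymbol x^*\|\le\mathcal E_k\qquad\text{for all }k\ge0.
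$$

*Moreover, $T\le N$ always, and $T\le N^\epsilon$ when $P\le N^{1/D}$.*

Two comments describe the scope of these results.

- The number of targets is optimal up to $N^\epsilon$, by Proposition 1. One code and one set of network parameters serve all scenes, with no probability of failure. Table 1 gives the comparison.
- The results are asymptotic, and $N_0(\epsilon)$ is far beyond practical sizes. We prove neither a two-sided restricted isometry property nor the absence of false detections, and the contraction per layer depends on $N$.

| Result | Code | Scenes | Number of targets |
|---|---|---|---|
| Coherence condition [1] | any | all | $O(\sqrt{N/P})$ |
| [5] | random | random | order $N/(P\log NP)$ |
| [3], applied per carrier | random | all | $N/(P\,\mathrm{polylog}\,N)$ |
| **Theorems 2 and 3** | **deterministic** | **all** | $N^{1-\epsilon}/P$ |
| Upper limit | any | all | $N/(2P)$ |

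*Table 1. Recovery guarantees for model (1).*

## 5. Application to Fourier Sampling

Restricting Theorem 2 to one carrier gives two statements about the ordinary Fourier transform. Both assume $N\ge N_0(\epsilon)$.

**Corollary 1.** *For $1\le s\le N^{1-\epsilon}$, one can find in deterministic polynomial time at most $2sN^\epsilon$ rows of the $N\times N$ Fourier matrix from which $\ell_1$ minimization recovers every $s$-sparse vector.*

*Proof.* Take $P=\lfloor N^{1-\epsilon}/s\rfloor$ and the pulses of the least used carrier $c$. For vectors with $\tilde h_{c',q}=0$ whenever $c'\ne c$, inequality (5) is the null space property of these rows. ∎

**Corollary 2.** *One can partition $\{0,\dots,N-1\}$ into two sets in deterministic polynomial time so that every trigonometric polynomial $F$ with all frequencies in one of the sets satisfies $\|F\|_{L^2[0,1]}\le N^{\epsilon/2}\|F\|_{L^1[0,1]}$.*

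*Proof.* Take $P=2$ and $s=\lfloor N^{1-\epsilon}/2\rfloor$. Suppose the frequencies lie in $\{n:C_n=0\}$. Put $\tilde h_{0,q}=0$ and $\tilde h_{1,q}=F(\theta-q/N)$. Then $\Phi\boldsymbol h=0$, so (6) gives

$$
\sqrt{sN}\,\|F\|_{L^2}\le\tfrac14\sum_q|F(\theta-q/N)|.
$$

Integrate over $\theta$. The other set is symmetric. ∎

Splittings of this kind with polylogarithmic distortion exist by probabilistic arguments [24].

## 6. Conclusion

We constructed deterministic frequency codes under which Ada-BlockLISTA recovers every scene of up to $N^{1-\epsilon}/P$ extended targets. The square-root limit therefore comes from the coherence analysis and is not a limit of the network or of deterministic codes. It remains open to replace $N^\epsilon$ by a polylogarithmic factor, to obtain (6) for all $P$, and to find codes of practical size.

## Appendix A. Proofs

We first prove one lemma about the responses and one about the seeds. Theorems 1, 2 and 3 then follow in order. Throughout, $p$ is sufficiently large in terms of $\alpha$.

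### A.1 Proof of Lemma 1

The first lemma shows that a sparse function cannot avoid a prescribed response.

**Lemma 1.** *Let $1\le k\le R$ and $v\in\mathbb F_p^{\kappa_k}$. If the spectrum of $f$ has at most $L\lambda|G|$ points, then*

$$
\max_j\|f\,1[r_{k,j}=v]\|\ge K_k^{3-A}\|f\|.
$$

*Proof.* Write $K=K_k$ and call the maximum $\vartheta$.

A nontrivial character of $r_{k,j}$ is the exponential of a nondegenerate bilinear form. Its Fourier coefficients on $H_j$ therefore have modulus $p^{-b/2}$, and

$$
1[r_{k,j}(x)=v]=\frac1K+\sum_{a\in H_j}\beta_a\,\mathrm e(a\cdot x/p),\qquad|\beta_a|\le p^{-b/2}.
$$

In the Fourier domain, multiplication by this indicator is an orthogonal projection acting separately on each coset of $H_j$. By Gershgorin's theorem, it keeps at least a fraction $1/(2K)$ of the squared norm of any vector with at most $s_0=p^{b/2}/(2K)$ entries in each coset.

Let $|U|\le L\lambda|G|\le p^{D-b-1}$. Let $U_j$ consist of the points of $U$ whose $H_j$-coset contains at most $s_0$ points of $U$. Restricting to those cosets and using the triangle inequality gives

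$$
\|\hat f_{U_j}\|\le\sqrt{2K}\,\big(\vartheta+\|\hat f_{U^c}\|\big).
$$

For $U'=U\setminus\bigcup_jU_j$, since $K\ge p^4$, we obtain

$$
\vartheta+\|\hat f_{(U')^c}\|\le(1+\sqrt{2pK})\big(\vartheta+\|\hat f_{U^c}\|\big)\le K\big(\vartheta+\|\hat f_{U^c}\|\big).
$$

For each $j$, the set $U'$ meets at most $|U|/s_0$ cosets of $H_j$. Theorem A gives $|U'|\le2|U|/s_0\le p^{-b/4}|U|$.

Start with the spectrum of $f$ and repeat $4D/b=A-3$ times. The final set is empty, so $\|f\|\le K^{A-3}\vartheta$. ∎

### A.2 Proof of Lemma 2

Let $k=(l,i)$, and let $W\subseteq\mathbb F_p^{D/L}$ have at most $\lambda X$ points. Once its seed is fixed, $g_k$ is a function of $x_l$ alone.

Call a function $\phi$ of $x_l$ *admissible* if it is a product over $i'<i$ of indicators of level sets of $g_{(l,i')}$, with arbitrary seeds. Let $\mathcal B_k(W)\subseteq\Omega_i$ be the set of seeds for which

$$
\Big|\,\|1[g_k=o]\,\phi f\|^2-\frac{\|\phi f\|^2}{pK_k}\Big|\le\lambda^{1/4}\|f\|^2 \tag{7}
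$$

fails for some admissible $\phi$, some value $o$, and some $f$ with spectrum in $W$. This set increases with $W$ and is unchanged when $W$ is translated.

**Lemma 2.** *For each $l$ and $W$, there are at most $2|G|^{\alpha^2/64}$ exceptional values of $x''$. For every other $x''$, only $O(1)$ values of $x'$ satisfy $\omega_i(x',x'')\in\mathcal B_{(l,i)}(W)$ for all $i$.*

*Proof.* We first bound the number of bad seeds. Fix $\phi$ and $o$. The quadratic form in (7) has matrix

$$
Z=\sum_{x\in\mathbb F_X}\Big(1[g_k(x)=o]-\frac1{pK_k}\Big)V_x,
$$

where $V_x$ is $\phi(x)$ times the matrix of $f\mapsto|f(x)|^2$ on functions with spectrum in $W$. We have $0\preceq V_x\preceq\lambda I$ and $\sum_xV_x\preceq I$.

For a uniform seed, the values $g_k(x)$ are uniform and $d$-wise independent, where $d=d_i$ is even. Thus $\mathbb E\,\mathrm{tr}Z^d$ equals its value under full independence. The noncommutative Khintchine inequality [23] states that, for independent signs,

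$$
\mathbb E\,\mathrm{tr}\Big(\sum_x\pm V_x\Big)^d\le(d-1)!!\;\mathrm{tr}\Big(\sum_xV_x^2\Big)^{d/2}.
$$

With symmetrization, this gives $\mathbb E\,\mathrm{tr}Z^d\le X(4d\lambda)^{d/2}$. Hence $\|Z\|>\lambda^{1/4}$ has probability $O(X^{1-\alpha d_i/16})$.

There are at most $X\prod_{1\le i'<i}X^{d_{i'}+1}$ pairs $(\phi,o)$, and

$$
2+\sum_{1\le i'<i}(d_{i'}+1)\le2d_{i-1}=\alpha d_i/64.
$$

A union bound therefore gives $|\mathcal B_k(W)|\le|\Omega_i|^{1-\alpha/32}$.

Let $Z_i\subseteq\{0,1\}^\ell$ consist of the strings whose polynomial has a bad value at $n_i$ or more points $x'$. Any $n_i$ evaluations determine the polynomial. Our parameters satisfy $m/d_i\le\alpha/128$ and $\log_2|\Omega_i|\le\alpha\ell/128$, so

$$
|Z_i|\le\big(X^m|\mathcal B_k(W)|\big)^{n_i}\le2^{\ell(1+\alpha/128)(1-3\alpha/128)}\le2^{(1-\beta)\ell}.
$$

Call $x''$ exceptional if $z_i(x'')\in Z_i$ for all $i$. Theorem B bounds the number of exceptions. For any other $x''$, some seed $\omega_i$ is bad at fewer than $n_i=O(1)$ points $x'$. ∎

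### A.3 Proof of Theorem 1

Let $\|u\|=1$, and let its spectrum $S$ have at most $|G|^{1-\alpha}$ points. Put $\eta_0=K_0^{-1/4}$, so that $\eta_0\ge|G|^{-\alpha}$ and $\eta_0\ge\lambda^{1/8}$. Suppose, for a contradiction, that

$$
\|u\,1[\chi=c]\|\le\eta_0. \tag{8}
$$

We will restrict $u$ repeatedly. Each restriction answers one candidate and makes the component handled by that candidate negligible. At the end no component will be left.

**Step 1: Marking the sparse windows.** Let $S(a_{\le l})$ be the set of points of $S$ with the given prefix. Say that $a$ is *marked at $l$* if

$$
|S(a_{\le l})|>X^{-1+\alpha/2}|S(a_{<l})|.
$$

Given $a_{<l}$, at most $X^{1-\alpha/2}$ values of $a_l$ are marked. If $a\in S$ has $L'$ unmarked windows, multiplying the successive ratios gives $(1-\alpha/2)L'\le(1-\alpha)L$. So $a$ has at least $\alpha L/2$ marks.

For a subspace $\Lambda$ with $|\Lambda|\le p^{Rb}=X^{\alpha/4}$, say that $a$ is *$\Lambda$-marked at $l$* if some point of $a+\Lambda$ is marked there. Given $a_{<l}$, the $\Lambda$-marked values of $a_l$ form a set $W_l^\Lambda(a_{<l})$ of size at most $\lambda X$.

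For $1\le l\le L+1$, let $\mathcal C_l^\Lambda$ be the set of $a$ for which one of the following holds:

- some frame lying wholly before window $l$ has at least three $\Lambda$-marks;
- the frame containing $l$ has at least two $\Lambda$-marks before $l$.

Membership depends only on $a_{<l}$. The set is invariant under translation by $\Lambda$ and increases with $\Lambda$. We have $\mathcal C_1^\Lambda=\emptyset$, and $S\subseteq\mathcal C_{L+1}^\Lambda$ because $\alpha L/2>2L/m$.

Counting marks gives three further facts.

(a) Every point of $\mathcal C_{l+1}^\Lambda$ has a $\Lambda$-mark before $l$. If it is outside $\mathcal C_l^\Lambda$, it also has one at $l$.

(b) Every point of $\mathcal C_{l^*+1}^\Lambda\setminus\mathcal C_l^\Lambda$ has a $\Lambda$-mark among the windows $l+1,\dots,l^*$.

(c) Every point of $(S+\Lambda)\setminus\mathcal C_l^\Lambda$ has at least $\alpha L/4$ $\Lambda$-marks after $l^*$. Indeed, it has at most $2L/m+m\le\alpha L/4$ up to $l^*$.

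**Step 2: The projections.** For window $l$, use the *mixed representation* in which only the windows before $l$ are Fourier transformed. Its variables are $(a_{<l},x_l,x_{>l})$.

Let $E_l^\Lambda$ be multiplication by $1[a\notin\mathcal C_l^\Lambda]$. For $k=(l,i)$, let $\Pi_k^\Lambda$ be multiplication by

$$
1[a\notin\mathcal C_l^\Lambda]\;1\big[\omega_i(x_{>l})\notin\mathcal B_k(W_l^\Lambda(a_{<l}))\big].
$$

Both are orthogonal projections that decrease as $\Lambda$ grows. Both commute with multiplication by any function of $x_{\ge l}$.

They also commute with multiplication by any function with spectrum in $\Lambda$. A character from $\Lambda$ shifts $a_{<l}$ and introduces a phase. The shift preserves $\mathcal C_l^\Lambda$ and only translates $W_l^\Lambda$, which leaves the bad seeds unchanged.

**Step 3: The induction hypothesis.** Starting from $u_0=u$ and $\Lambda_0=\{0\}$, we construct

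$$
u_k=u_{k-1}\,1[g_k=(c_k,v_k)]\,1[r_{k,j_k}=v_k],\qquad\Lambda_k=\Lambda_{k-1}+H_{j_k},
$$

such that

$$
\|u_k\|\ge K_k^{-A}\|u_{k-1}\|,\qquad\|\Pi_k^{\Lambda_k}u_k\|\le\eta_k:=K_k^{-1/4}\|u_k\|. \tag{9}
$$

Candidates $1,\dots,k$ are answered on the support of $u_k$. Since $K_{k-1}=K_k^{16A}$,

$$
\eta_{k-1}=K_k^{-4A}\|u_{k-1}\|, \tag{10}
$$

so (9) makes the sequence $\eta_k$ increasing.

Let $k(l)=(L+1-l)M$ be the number of candidates belonging to windows $\ge l$. We also maintain

$$
\big\|E_l^{\Lambda_{k(l)}}u_{k(l)}\big\|=O(\eta_{k(l)}). \tag{11}
$$

For $l=L+1$ the left side is zero.

We will use (11) in the following form. If it holds for $l'$ and $k\ge k(l')$, then

$$
\|u_k-\phi z\|=O(\eta_k),\qquad\|z\|\le1,\qquad\mathrm{supp}\,\hat z\subseteq\mathcal C_{l'}^{\Lambda_k}, \tag{12}
$$

where $\phi$ is the product of the candidate indicators from steps $k(l')+1,\dots,k$. To obtain $z$, subtract from $u_{k(l')}$ the component in (11), then multiply by the response indicators from those steps.

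**Step 4: Answering one candidate.** Let $k=(l,i)$, $K=K_k$, $w=u_{k-1}$, $\Lambda=\Lambda_{k-1}$ and $\eta=\eta_{k-1}$.

By (12) with $l'=l+1$, the function $w$ is within $O(\eta)$ of $\phi z$, where $z$ has spectrum in $\mathcal C_{l+1}^\Lambda$. For each $x_{>l}$, the factor $\phi$ is admissible. Put

$$
f=\|\Pi_k^\Lambda w\|,\qquad f_{j,v}=\big\|\Pi_k^{\Lambda+H_j}\,1[r_{k,j}=v]\,w\big\|.
$$

The function $1[r_{k,j}=v]z$ has spectrum in $\mathcal C_{l+1}^{\Lambda+H_j}$. Fix $(a_{<l},x_{>l})$ retained by $\Pi_k^{\Lambda+H_j}$. By (a), the resulting function of $x_l$ has spectrum in $W_l^{\Lambda+H_j}(a_{<l})$, and the seed is good for that set. Summing (7) and taking square roots gives, for every value $o$,

$$
\big\|\Pi_k^{\Lambda+H_j}\,1[g_k=o]\,1[r_{k,j}=v]\,w\big\|=\frac{f_{j,v}}{\sqrt{pK}}+O(\eta). \tag{13}
$$

The same argument without the response gives

$$
\|\Pi_k^\Lambda\,1[g_k=o]\,w\|=\frac f{\sqrt{pK}}+O(\eta). \tag{14}
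$$

*Case 1: $f\ge K^{1-A}\|w\|$.* By (10) and (14), $\|w\,1[g_k'=c]\|^2\ge f^2/(2p)$.

On the support of this function, the color is $c$ wherever candidate $k$ is unanswered. By (8), that part has norm at most $\eta_0\le\eta$. With $w_{j,v}=w\,1[g_k=(c,v)]\,1[r_{k,j}=v]$, it follows that

$$
\sum_{j,v}\|w_{j,v}\|^2\ge\frac{f^2}{4p}.
$$

By Step 2, $\sum_vf_{j,v}^2\le f^2$ for every $j$. Hence $\sum_{j,v}(f_{j,v}^2+f^2/K)\le2pf^2$, and some pair $(j,v)$ satisfies

$$
\|w_{j,v}\|^2\ge\frac{f_{j,v}^2+f^2/K}{8p^2}.
$$

Take $u_k=w_{j,v}$. Since $K\ge p^4$, we have $\|u_k\|\ge f/K\ge K^{-A}\|w\|$. By (13),

$$
\|\Pi_k^{\Lambda_k}u_k\|\le\sqrt{8p/K}\,\|u_k\|+O(\eta)\le K^{-1/4}\|u_k\|.
$$

*Case 2: $f<K^{1-A}\|w\|$.* Choose $(c_k,v_k)$ so that $w'=w\,1[g_k=(c_k,v_k)]$ has norm at least $\|w\|/K$.

By (a), the spectrum of $z$ lies among the points with a $\Lambda$-mark before $l$. This set has density at most $L\lambda$ and depends only on $a_{<l}$. It therefore also contains the spectrum of $1[g_k=(c_k,v_k)]\,\phi z$, which is within $O(\eta)$ of $w'$. Lemma 1 supplies $j_k$ with

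$$
\|u_k\|\ge K^{3-A}\|w'\|-O(\eta)\ge\tfrac12K^{2-A}\|w\|.
$$

By Step 2, $\|\Pi_k^{\Lambda_k}u_k\|\le f\le2\|u_k\|/K$.

Thus (9) holds in both cases.

**Step 5: Completing a window.** Let $k=k(l)$ and $\Lambda=\Lambda_k$. By (9) and Step 2,

$$
\|\Pi_{(l,i)}^\Lambda u_k\|\le\eta_k\qquad\text{for all }i.
$$

To prove (11), it remains to bound the part of $u_k$ on which $a\notin\mathcal C_l^\Lambda$ and all $M$ seeds are bad. Apply Lemma 2 for each $a_{<l}$. This covers the remaining part by two sets. On the first, $x''$ is exceptional. On the second, $x'$ takes one of $O(1)$ values determined by $(a_{<l},x'')$.

We use a consequence of Cauchy–Schwarz: if the spectrum of a function has density $\mu$, then each point carries at most a fraction $\mu$ of its squared norm.

For the first set, write $u_k=\phi_1z_1$. Here $\phi_1$ is the product of all candidate indicators so far, and $z_1$ is $u$ times all response indicators. The factor $\phi_1$ is an indicator in the variables $x_{\ge l}$, so it can only reduce the mass of the set.

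The spectrum of $z_1$ lies in $S+\Lambda$. The first set does not involve windows $l,\dots,l^*$, so we may Fourier transform them as well. By (c), for each relevant $a_{\le l^*}$, the spectrum in the variable $x''$ has density at most

$$
2^L\lambda^{\alpha L/4}=2^L|G|^{-\alpha^2/16}.
$$

The first set therefore carries squared norm $O(|G|^{-3\alpha^2/64})\le\lambda$.

For the second set, use (12) with $l'=l^*+1$. Again $\phi$ is an indicator in the variables $x_{\ge l}$. By (b), for each relevant $(a_{\le l},x'')$, the spectrum of $z$ in the variable $x'$ has density at most $m\lambda$. So the norm of $u_k$ on this set is $O(\sqrt\lambda+\eta_k)$.

This proves (11) and completes the induction.

Finally, $E_1^\Lambda$ is the identity. Hence (11) gives $\|u_R\|=O(K_R^{-1/4})\|u_R\|$, whereas (9) gives $u_R\ne0$. This is impossible for large $p$. ∎

### A.4 Proof of Theorem 2

**Step 1: From the cyclic group to $G$.** Transfer each $u_c$ from (2) to $G$ through the digit map $x(n)$, extending it by zero. Then $\hat u_c=\mathcal T\tilde h_c$, where $\mathcal T$ is the isometry with entries

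$$
\mathcal T_{a,q}=(N|G|)^{-1/2}\sum_{n<N}\mathrm e\big(nq/N-a\cdot x(n)/p\big).
$$

We claim that all absolute row and column sums of $\mathcal T$ are at most some $\Gamma=O(\log^{D+1}N)$.

By the geometric-series bound, an exponential of any real frequency, restricted to a subinterval of $\{0,\dots,J-1\}$, is a combination of characters of $\mathbb Z_J$ with total absolute weight $O(\log2J)$.

For the columns, the set $\{x(n):n<N\}$ is a disjoint union of at most $D$ boxes. On each box, $\mathrm e(nq/N)$ factors over the digits, so the bound applies to each digit.

For the rows, write $\mathrm e(a\cdot x(n)/p)=\prod_i\mathrm e(a_i\lfloor n/p^i\rfloor/p)$ and use

$$
\mathrm e(\theta\lfloor n/J\rfloor)=\mathrm e(\theta n/J)\;\mathrm e\big(-\theta(n\bmod J)/J\big).
$$

Expanding the periodic factors gives exponentials of total weight $O(\log^DN)$. Expanding those on $\mathbb Z_N$ costs one more logarithm. Since $|G|/N\le2^D$, the claim follows.

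Let $\boldsymbol Y$ have blocks $\boldsymbol Y_a=(\hat u_c(a))_c$, and let $U$ index its $s$ largest blocks. The row and column bounds imply

$$
\|\boldsymbol Y\|_{2,1}\le\Gamma\|\boldsymbol h\|_{2,1},\qquad\|\boldsymbol h_{\mathcal S}\|_{2,1}\le\Gamma\|\boldsymbol Y_U\|_{2,1}. \tag{15}
$$

For the second inequality, use $\tilde h_c=\mathcal T^H\hat u_c$. The weights $\sum_{q\in\mathcal S}|\mathcal T_{a,q}|$ are each at most $\Gamma$ and sum to at most $s\Gamma$.

**Step 2: Few carriers.** Removing the $\lfloor|G|^{1-\alpha}\rfloor$ largest Fourier coefficients of a function $f$ leaves norm at most $|G|^{(\alpha-1)/2}\|\hat f\|_1$. Theorem 1 therefore gives, for every $f$ and every color $j$,

$$
\|f\|\le2|G|^\alpha\Big(\|f\,1[\chi=j]\|+|G|^{(\alpha-1)/2}\|\hat f\|_1\Big). \tag{16}
$$

Minkowski's inequality gives $\sum_c\|\hat u_c\|_1^2\le\|\boldsymbol Y\|_{2,1}^2$. Put

$$
\Theta=2|G|^\alpha\Big(P^{-1/2}\|\Phi\boldsymbol h\|+|G|^{(\alpha-1)/2}\|\boldsymbol Y\|_{2,1}\Big).
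$$

If $P\le p$, apply (16) to $u_c$ with color $c$ and sum the squares. By (2), $\|\boldsymbol h\|\le\Theta$. With (15) and $\alpha\le\epsilon/8$, this proves (6), and (5) follows by Cauchy–Schwarz.

**Step 3: Many carriers.** Let $P>p$, and now write $H_j=H_j^{(b')}$. Since $sP\le N^{1-\epsilon}$, $p\le|G|^\alpha$ and $D\ge128/\alpha^2$, we have $b'\le D-15$ and $2s\le p^{D-b'-1}$.

Put $u_{c,j}=u_c\,1[\rho_j=c]$ and $\boldsymbol F_j(a)=p^{b'}(\hat u_{c,j}(a))_c$. Then $\boldsymbol F_j(a)$ is $\boldsymbol Y_a$ plus the other blocks of $\boldsymbol Y$ in $a+H_j$, each multiplied by a diagonal unitary matrix. Its norm is constant on cosets.

We have $\|\hat u_{c,j}\|_1\le\|\hat u_c\|_1$. Moreover, every pulse with $\rho_j=c$ and $\chi=j$ uses carrier $c$. Applying (16) to each $u_{c,j}$ with color $j$ gives

$$
\sum_{\text{cosets of }H_j}\|\boldsymbol F_j\|^2\le p^{b'}\Theta^2. \tag{17}
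$$

Order $G$ by decreasing $\|\boldsymbol Y_a\|$, with $U$ first. Say that $a$ *collides* for $j$ if its coset contains an earlier point of $U$. Let $\pi(a)$ be the fraction of $j$ for which this happens.

By Theorem A, the sum of $\pi$ over the first $k\le s$ points is at most $\delta_pk$. Applying that theorem to $U\cup V$ shows that the sum over any set $V$ of at most $s$ points outside $U$ is at most $2\delta_ps$. So every initial segment of length $k$ has sum at most $3\delta_pk$. Summation by parts gives

$$
\sum_a\pi(a)\|\boldsymbol Y_a\|\le3\delta_p\|\boldsymbol Y\|_{2,1}.
$$

For each $j$, evaluating $\boldsymbol F_j$ at the first point of each coset gives

$$
\|\boldsymbol Y_U\|_{2,1}\le\sum_{\text{cosets meeting }U}\|\boldsymbol F_j\|+2\sum_{a\text{ collides}}\|\boldsymbol Y_a\|.
$$

Average over $j$ and use (17):

$$
\begin{aligned}
\|\boldsymbol Y_U\|_{2,1}&\le\sqrt{spP}\,\Theta+6\delta_p\|\boldsymbol Y\|_{2,1}\\
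&\le2|G|^{3\alpha/2}\sqrt s\,\|\Phi\boldsymbol h\|+O(N^{-\epsilon/4}+\delta_p)\|\boldsymbol Y\|_{2,1}.
\end{aligned}
$$

Since $\delta_p$ decays as a power of $N$ and $\Gamma$ is polylogarithmic, (15) now gives (5). ∎

### A.5 Proof of Theorem 3

We use the known link between null space properties and linear convergence of restarted methods [21].

For any $\boldsymbol x$, put $\boldsymbol h=\boldsymbol x-\boldsymbol x^*$, $r=\|\Phi\boldsymbol h\|$ and $\Delta=\|\boldsymbol x\|_{2,1}-\|\boldsymbol x^*\|_{2,1}$. If $\mathcal S$ is the support of $\boldsymbol x^*$, then $\Delta\ge\|\boldsymbol h\|_{2,1}-2\|\boldsymbol h_{\mathcal S}\|_{2,1}$. So (5) gives $\|\boldsymbol h\|_{2,1}\le2\Delta+4\tau r$.

Combine this with (6) when $P\le N^{1/D}$, and with $\|\boldsymbol h\|\le\|\boldsymbol h\|_{2,1}$ otherwise. In both cases,

$$
\|\boldsymbol h\|\le\frac B{4\tau}(\Delta+4\tau r). \tag{18}
$$

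The theorem holds for $k=0$. Suppose it holds for $k$. The next $T$ layers are proximal gradient steps, with step size $1/P=\|\Phi\|^{-2}$, for

$$
F(\boldsymbol x)=\tfrac12\|\boldsymbol y-\Phi\boldsymbol x\|^2+\mu\|\boldsymbol x\|_{2,1},\qquad\mu=\frac{\mathcal E_k}{32B\tau}.
$$

Each step decreases $F$ and satisfies, by [22, Lemma 2.3],

$$
F(\boldsymbol x^{(t+1)})-F(\boldsymbol x^*)\le\frac P2\Big(\|\boldsymbol x^{(t)}-\boldsymbol x^*\|^2-\|\boldsymbol x^{(t+1)}-\boldsymbol x^*\|^2\Big).
$$

Summing over the $T$ layers shows that, at $\boldsymbol x=\boldsymbol x^{((k+1)T)}$,

$$
\mu\Delta+\frac{r^2}2-r\sigma\le\frac{P\mathcal E_k^2}{2T}.
$$

Since $\sigma\le\mathcal E_k/(8B)=4\tau\mu$, completing the square in $r$ gives

$$
\Delta+4\tau r\le\frac{P\mathcal E_k^2}{2\mu T}+32\tau^2\mu.
$$

By (18),

$$
\|\boldsymbol h\|\le\frac{4PB^2}{T}\,\mathcal E_k+\frac{\mathcal E_k}4\le\frac{\mathcal E_k}2\le\mathcal E_{k+1}.
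$$

Finally, $16PB^2\le1024N^{1-\epsilon/2}$ in all cases, and $16PB^2\le64N^{1/D+\epsilon/2}$ when $P\le N^{1/D}$. These give the stated bounds on $T$ for large $N$. ∎
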